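# Optimistic optimization of piecewise affine functions with a random linear cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers black-box minimization, to accuracy $\varepsilon$, of a continuous piecewise affine (PWA) function over a polytope of fixed dimension $n$. The function is perturbed by a linear cost whose slope is uniform on $[-\sigma,\sigma]^n$. Deterministic optimistic optimization with edgewise subdivision then needs $O(\log(1/\varepsilon))$ evaluations almost surely. We show that the mean is instead of exact order $\log^{\ell}(1/\varepsilon)$, where $\ell\in\{1,\dots,n+1\}$ is the length of a longest chain of certain faces of the subregions. We also determine the dependence on the number of pieces. Suppose that the function is $L$-Lipschitz and affine on each of $N$ simplices partitioning the polytope. If $N$ and $L/\sigma$ exceed certain constants and $N\le(\sigma/\varepsilon)^{n/2}$, then the minimax number of evaluations is of order $(L/\sigma)^nN\Lambda$ for success probability $3/4$. For algorithms that never fail, its mean is of order $(L/\sigma)^nN\Lambda^{n+1}$. Here $\Lambda=1+\log((\sigma/\varepsilon)^{n/2}/N)$. The lower bounds hold for randomized algorithms, and optimistic optimization attains both.

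*Key words:* Piecewise affine function; optimistic optimization; smoothed analysis; flags of polytopes.

## 1 Introduction

Xu, van den Boom, and De Schutter [17] minimize a continuous piecewise affine (PWA) function over a polytope with the deterministic optimistic optimization (DOO) algorithm [14]. They triangulate the polytope and refine it by edgewise subdivision [8]. They argue that the near-optimality dimension is zero, so that accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ evaluations, and they report good performance on random instances with many subregions. The constant in the logarithmic bound is not estimated. It cannot be bounded in terms of the Lipschitz constant and the number of subregions, because it blows up when the function is nearly constant along a face through the minimizer.

We ask how much these nearly flat faces cost on a random instance, and how the cost grows with the number of pieces. The PWA function is arbitrary, and only an added linear cost is random. This models an uncertain price on the decision variables. It is also a form of smoothed analysis [16].

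We obtain two answers, both in fixed dimension. First, for every PWA function the mean number of evaluations is of order $\log^\ell(1/\varepsilon)$, with a combinatorial exponent $\ell$ (Theorem 6). Thus the logarithmic rate holds on average exactly when $\ell=1$. Second, for functions that are affine on $N$ simplices, the cost is at most linear in $N$, whatever the shapes of the simplices (Theorem 10). In the parameter range of Theorem 13, no algorithm based on function evaluations improves on these bounds by more than a constant factor. In particular, for fixed large $N$ and $L/\sigma$, the minimax cost is of order $\log(1/\varepsilon)$ if a constant failure probability is allowed, and of order $\log^{n+1}(1/\varepsilon)$ if it is not.

The closest work in optimization is that of Bachoc, Cesari, and Gerchinovitz [2], which extends [10] and is continued in [18]. It describes the cost of certified Lipschitz optimization of a given function by an integral. We start from that integral and determine its behavior under a random linear cost. Random linear costs are known to yield well-posed minimizers in semialgebraic convex programming [6] and in discrete optimization [4]. Smoothed bounds for classical algorithms of continuous optimization are given in [7].

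The closest work in geometry concerns powers of logarithms attached to the flags of a convex polytope. They occur for floating bodies [3,5,15] and for volumes in Funk geometry [9]. As in [9], we pair primal and dual flag simplices, and as in [1], we compare a cap with a polar body. For a nonconvex function only some faces of a flag contribute, and this produces the intermediate exponents. To our knowledge, neither the exponent $\ell$ nor the sharp dependence on $N$ has been determined before.

Sections 2 and 3 contain the definitions and the problem. Section 4 relates the cost of DOO to an integral. Section 5 proves the main results, Section 6 computes $\ell$ in examples, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\omega_n$ for the volume of the Euclidean unit ball. Lipschitz constants refer to $\|\cdot\|_2$ unless stated otherwise. A polytope counts as one of its own faces, and the empty set does not.

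**Definition 1 (PWA function, size)** *A continuous function $f$ on an $n$-dimensional polytope $\mathcal X\subset\mathbb R^n$ is PWA if $\mathcal X$ is a finite union of $n$-dimensional polytopes $\mathcal P_i$ with disjoint interiors, called subregions, on each of which $f$ is affine. The size of $f$ is the smallest number of subregions in such a partition that consists of simplices. The class of $L$-Lipschitz PWA functions of size at most $N$ is denoted by $\mathcal F(N,L)$.*

**Definition 2 (Flag simplex)** *A flag of an $n$-dimensional polytope is a chain of faces $F_0\subset\dots\subset F_n$ with $\dim F_i=i$. Its flag simplex is the convex hull of the centroids of $F_0,\dots,F_n$.*

The flag simplices partition the polytope, and every chain of faces extends to a flag.

We use John's theorem [12] in the following form. Every convex body $R\subset\mathbb R^n$ contains a translate of a centered ellipsoid $E$ with $\operatorname{vol}E\ge n^{-n}\operatorname{vol}R$. The polar $E^\circ=\{x\mid z^Tx\le1\ \forall z\in E\}$ has volume $\omega_n^2/\operatorname{vol}E$.

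## 3 Problem statement

Fix an $n$-dimensional polytope $\mathcal X$, with origin and units chosen so that $[-2,2]^n\subset\mathcal X$. Let $f$ be an $L$-Lipschitz PWA function on $\mathcal X$. After $f$ has been chosen, a vector $g$ is drawn uniformly from $G=[-\sigma,\sigma]^n$, where $0<\sigma\sqrt n\le L$. The problem is

$$\min_{x\in\mathcal X} f_g(x),\qquad f_g(x)=f(x)-g^Tx. \tag{1}$$

Put $\Delta(x,g)=f_g(x)-\min_{\mathcal X}f_g$. An algorithm evaluates $f_g$ at adaptively chosen points of $\mathcal X$ and returns a point $x$. It *succeeds* if $\Delta(x,g)\le\varepsilon$. Its cost is the number of evaluations.

Define

$$w_t(g)=\operatorname{vol}\{x\in\mathcal X\mid\Delta(x,g)\le t\}$$

and

$$Q_\varepsilon(g)=\int_{\mathcal X}\frac{dx}{(\varepsilon+\Delta(x,g))^n}=n\int_0^\infty\frac{w_t(g)\,dt}{(\varepsilon+t)^{n+1}}. \tag{2}$$

For $F\subset\mathcal X$, let

$$\Gamma(F)=\{g\in G\mid\Delta(x,g)=0\text{ for all }x\in F\}.$$

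Let $V$ be the set of vertices of the subregions. Since $f_g$ attains its minimum on $V$, the function $\Delta(x,\cdot)$ is convex and each $\Gamma(v)$, $v\in V$, is a polytope or empty. For $v\ne v'$, the set $\Gamma(v)\cap\Gamma(v')$ lies in a hyperplane. Hence the $n$-dimensional sets $\Gamma(v)$ cover $G$ and have disjoint interiors.

The symbols $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$, $\mathcal X$, and the partitioning in Section 4.

## 4 Deterministic optimistic optimization

As in [17], fix a triangulation of $\mathcal X$ and an integer $k\ge2$. Edgewise subdivision splits a simplex into $k^n$ simplices of equal volume. So the cells at depth $h$ have volume between $ck^{-nh}$ and $Ck^{-nh}$. Their diameter is at most $\theta k^{-h}$, where $\theta$ depends only on the triangulation; see [8] and [17, Eq. (8)]. Each cell $X^{h,d}$ has a representative point $x^{h,d}\in X^{h,d}$.

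Set $\nu=4L\theta$ and $\varepsilon_h=\nu k^{-h}$. Since $f_g$ is $2L$-Lipschitz, it varies by at most $\varepsilon_h/2$ on a cell at depth $h$.

**Algorithm 1 (DOO with a stopping rule)**

1. Take the cells at depth 0 as leaves and evaluate $f_g$ at their representative points.
2. Select a leaf $(h,d)$ that minimizes $f_g(x^{h,d})-\varepsilon_h$.
3. If $\varepsilon_h\le\varepsilon$, return $x^{h,d}$. Otherwise replace the leaf by its children, evaluate $f_g$ at their representative points, and go to Step 2.

Let $T_\varepsilon(g)$ be the number of evaluations. The integral in the next lemma comes from [2,10]. We include the proof because we need both inequalities for this particular algorithm.

**Lemma 3** *Algorithm 1 always succeeds, and*

$$cL^nQ_\varepsilon(g)\le T_\varepsilon(g)\le C\big(1+L^nQ_\varepsilon(g)\big).$$

**PROOF.** Only finitely many cells have $\varepsilon_h>\varepsilon$, so the algorithm stops. A leaf containing a minimizer satisfies $f_g(x^{h,d})-\varepsilon_h\le\min f_g$. Hence every selected leaf satisfies $\Delta(x^{h,d},g)\le\varepsilon_h$, which proves success.

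An expanded cell at depth $h$ has $\varepsilon_h>\varepsilon$, lies in $\{\Delta\le2\varepsilon_h\}$, and has volume at least $c(\varepsilon_h/\nu)^n$. The number of expansions is therefore at most

$$C\nu^n\int_{\mathcal X}\ \sum_{h:\ \varepsilon_h\ge\max(\varepsilon,\Delta(x,g)/2)}\varepsilon_h^{-n}\,dx\le CL^nQ_\varepsilon(g).$$

At termination, the selected leaf has selection value at least $\min f_g-\varepsilon$, and hence so does every leaf. Thus $\varepsilon+\Delta\ge\varepsilon_h/2$ throughout each leaf at depth $h$. Each leaf then contributes at most $C\nu^{-n}$ to $Q_\varepsilon(g)$, and there are at most $T_\varepsilon(g)$ leaves. □

**Remark 4** *Suppose that the minimizers of $f_g$ include a polytope $F$ of dimension $m\ge1$. The set $(1-\varepsilon)F+\varepsilon\mathcal X$ has volume of order $\varepsilon^{n-m}$, and $\Delta=O(\varepsilon)$ on it. By Lemma 3, the cost is at least of order $\varepsilon^{-m}$. So the assertion in [17] that the near-optimality dimension is zero requires isolated minimizers.*

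## 5 Optimistic optimization with a random linear cost

### 5.1 The mean cost for a fixed function

Let $F$ be a face of a subregion. If $g,g'\in\Gamma(F)$, then $f_g$ and $f_{g'}$ are both constant on $F$, so $g-g'$ is orthogonal to $F$. Therefore

$$\dim\Gamma(F)\le n-\dim F. \tag{3}$$

**Definition 5 (Tight face)** *A face $F$ of a subregion is tight if $\Gamma(F)$ is nonempty and equality holds in (3). We denote by $\ell$ the largest number of members in a strictly increasing chain of tight faces of a single subregion.*

Some vertex is always tight, so $1\le\ell\le n+1$. In this subsection, $\asymp$ denotes equality up to positive factors that may also depend on $f$, $L$, and $\sigma$.

**Theorem 6** *For every continuous PWA function $f$,*

$$\mathbb E\,T_\varepsilon\asymp\log^\ell(1/\varepsilon)\qquad\text{as }\varepsilon\to0.$$

**PROOF.** It suffices to show that, for small $t$,

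$$\operatorname{vol}\{(x,g)\in\mathcal X\times G\mid\Delta(x,g)\le t\}\asymp t^n\log^{\ell-1}(1/t). \tag{4}$$

Indeed, inserting (4) into (2) gives $\mathbb EQ_\varepsilon\asymp\log^\ell(1/\varepsilon)$, and Lemma 3 applies.

*Step 1: pairs of flags.* Take a subregion $\mathcal P$ and an $n$-dimensional set $\Gamma(v)$. On $\mathcal P\times\Gamma(v)$ we have $\Delta(x,g)=f_g(x)-f_g(v)$. This function is nonnegative and affine in each variable separately.

Choose a flag $F_0\subset\dots\subset F_n$ of $\mathcal P$ and a flag $H_0\subset\dots\subset H_n$ of $\Gamma(v)$, with centroids $\xi_i$ and $\gamma_j$. The finitely many products of flag simplices obtained in this way partition $\mathcal X\times G$.

Put $\Delta_{ij}=\Delta(\xi_i,\gamma_j)$. A nonnegative affine function that vanishes at a relative interior point of a convex set vanishes on the whole set. Hence $\Delta_{ij}=0$ if and only if $H_j\subset\Gamma(F_i)$. With (3), this gives:

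- (a) if $\Delta_{ij}>0$, $i'\ge i$, and $j'\ge j$, then $\Delta_{i'j'}>0$;
- (b) $\Delta_{ij}>0$ whenever $i+j>n$;
- (c) if $\Delta_{i,n-i}=0$, then $F_i$ is tight.

Let $Z=\{i\mid\Delta_{i,n-i}=0\}$. By (c), $|Z|\le\ell$.

Write $x=\sum_i\lambda_i\xi_i$ and $g=\sum_j\mu_j\gamma_j$ in barycentric coordinates. Put $a_i=\lambda_i+\dots+\lambda_n$ and $b_j=\mu_j+\dots+\mu_n$. These are affine coordinates on the product of the two simplices, with

$$1=a_0\ge a_1\ge\dots\ge a_n\ge0,\qquad 1=b_0\ge b_1\ge\dots\ge b_n\ge0.$$

Since $\Delta=\sum_{i,j}\lambda_i\mu_j\Delta_{ij}$, property (a) implies

$$\Delta\asymp D(a,b):=\max\{a_ib_j\mid\Delta_{ij}>0\}.$$

*Step 2: upper bound for one pair.* Let $t=2^{-H}$, where $H$ is a large integer. For $1\le i\le n$, let $y_i$ be the largest integer in $[0,H]$ with $a_i\le2^{-y_i}$. Set $y_0=0$, $y_{n+1}=H$, and $s_i=y_{i+1}-y_i$. Then $s_i\ge0$ and $s_0+\dots+s_n=H$.

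The vectors $a$ that give a prescribed $y$ have volume at most $2^{-(y_1+\dots+y_n)}$. Suppose that $D(a,b)\le t$. Whenever $\Delta_{ij}>0$, we have $b_j\le2^{1+y_i-H}$; for $y_i=H$ this follows from $b_j\le1$. By (b) and the definition of $Z$, for $0\le i<n$,

$$b_{n-i}\le\begin{cases}2^{1+y_{i+1}-H},&i\in Z,\\ 2^{1+y_{i+1}-H}\,2^{-s_i},&i\notin Z.\end{cases}$$

If $n\notin Z$, then $a_n\le t$, and so $s_n=0$. Multiplying the bounds for $a$ and $b$ and summing over $y$ yields

$$\operatorname{vol}\{D\le t\}\le2^nt^n\sum_{s_0+\dots+s_n=H}\ \prod_{i\notin Z}2^{-s_i}\le Ct^nH^{\max(|Z|-1,0)}.$$

Since $|Z|\le\ell$, this proves the upper bound in (4).

*Step 3: lower bound for one pair.* Suppose that $Z\ne\emptyset$. Choose integers $s_i\ge1$ with sum $H$ and with $s_i=1$ for $i\notin Z$. For large $H$ there are at least $cH^{|Z|-1}$ choices. Put $y_i=s_0+\dots+s_{i-1}$ and consider the box

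$$2^{-y_i-1}<a_i\le2^{-y_i},\qquad 2^{y_i-H-1}<b_{n+1-i}\le2^{y_i-H},\qquad i=1,\dots,n.$$

Because $y$ is strictly increasing, the box respects the orderings of $a$ and $b$. The boxes are disjoint, and each has volume $4^{-n}t^n$. On the box,

$$a_ib_j\le2^{\,y_{n+1-j}-y_i}\,t\qquad(0\le i,j\le n).$$

If $i+j>n$, the exponent is nonpositive. If $i+j\le n$ and $\Delta_{ij}>0$, then by (a) none of $i,\dots,n-j$ belongs to $Z$. The exponent is then $s_i+\dots+s_{n-j}\le n+1$. So $D\le2^{n+1}t$ on every box, and

$$\operatorname{vol}\{D\le2^{n+1}t\}\ge ct^nH^{|Z|-1}.$$

*Step 4: a pair with $|Z|=\ell$.* Take tight faces $F^1\subsetneq\dots\subsetneq F^\ell$ of one subregion. Choose a relative interior point $\gamma$ of $\Gamma(F^1)$ and an $n$-dimensional $\Gamma(v)$ containing $\gamma$. On $\Gamma(F^1)$, the function $\Delta(v,\cdot)$ is affine and nonnegative, and it vanishes at $\gamma$. Hence $\Gamma(F^1)\subset\Gamma(v)$.

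Each $\Gamma(F^r)$ is therefore the zero set in $\Gamma(v)$ of the nonnegative affine function $\Delta(\xi,\cdot)$, where $\xi$ is the centroid of $F^r$. So the sets $\Gamma(F^r)$ form a chain of faces of $\Gamma(v)$, of dimensions $n-\dim F^r$. Extend both chains to flags. Then $\dim F^r\in Z$ for every $r$, and Step 3 gives the lower bound in (4). □

The theorem also shows that $\ell$ does not depend on the choice of subregions.

### 5.2 Upper bounds in terms of the size

For $\varepsilon>0$ and an integer $N\ge1$, define

$$\Lambda=1+\max\Big\{0,\ \log\frac{(\sigma/\varepsilon)^{n/2}}{N}\Big\}.$$

Dividing $f$, $g$, $L$, and $\varepsilon$ by $\sigma$ does not change the algorithm. In the lemmas and proofs below we therefore take $\sigma=1$, and we put $t_0=N^{-2/n}$.

Add the inequalities $f_g(x)\le f_g(x')+\Delta(x,g)$ and $f_{g'}(x')\le f_{g'}(x)+\Delta(x',g')$. This gives

$$(g-g')^T(x'-x)\le\Delta(x,g)+\Delta(x',g'). \tag{5}$$

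The first lemma handles the coarse scales $t\ge t_0$. It uses Minty's coordinate $x+g$ [13].

**Lemma 7** *For all $t>0$, we have $\mathbb Ew_t\le Ct^{n/2}$.*

**PROOF.** Suppose that $\Delta(x,g)\le t$, $\Delta(x',g')\le t$, and $x+g=x'+g'$. Then (5) gives $\|x-x'\|_2^2\le2t$. The map $(x,g)\mapsto(x,x+g)$ preserves volume. So the set $\{\Delta\le t\}$ has volume at most $\omega_n(2t)^{n/2}\operatorname{vol}(\mathcal X+G)$. □

The next lemma says that a large set of costs sharing a near-minimizer forces small sublevel sets for most of those costs.

**Lemma 8** *Let $R\subset G$ be compact and convex. Suppose that some $v\in\mathcal X$ and $\tau\ge0$ satisfy $\Delta(v,g)\le\tau$ for all $g\in R$. Then, for every $u>0$,*

$$\operatorname{vol}\{g\in R\mid w_t(g)>u(t+\tau)^n\text{ for some }t>0\}\le Cu^{-1/n}(\operatorname{vol}R)^{1-1/n}.$$

**PROOF.** We may assume $\operatorname{vol}R>0$. Define $s>0$ by $s^n=n^n\omega_n^2/(u\operatorname{vol}R)$. It suffices to bound the left-hand side by $ns\operatorname{vol}R$, which is immediate if $s\ge1$.

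Let $s<1$, and let $\gamma+E\subset R$ be an ellipsoid given by John's theorem. The set $R'=(1-s)R+s\gamma$ lies in $R$, and $\operatorname{vol}(R\setminus R')\le ns\operatorname{vol}R$. For $g\in R'$ we have $g+sE\subset R$.

Suppose that $g\in R'$ and $\Delta(x,g)\le t$. Apply (5) with $x'=v$ and $g'=g+z$, where $z\in sE$. This gives $z^T(x-v)\le t+\tau$, so $x-v\in(t+\tau)s^{-1}E^\circ$. Consequently,

$$w_t(g)\le\frac{(t+\tau)^n\omega_n^2}{s^n\operatorname{vol}E}\le u(t+\tau)^n.\qquad\square$$

**Lemma 9** *If $f$ has size at most $N$ and $0<t\le t_0$, then*

$$\mathbb Ew_t\le CNt^n\log^n(et_0/t).$$

**PROOF.** Call $g$ *large* if $w_t(g)>Nt^n$. The other costs contribute at most $Nt^n$ to the mean. For large costs, we split $w_t(g)$ over the simplicial subregions.

Fix such a simplex $S$ with vertices $v_0,\dots,v_n$, and consider the costs for which $v_0$ minimizes $f_g$ over $S$. Put $y_i(g)=f_g(v_i)-f_g(v_0)\ge0$. The map $g\mapsto(y_1,\dots,y_n)$ is affine, with absolute determinant $n!\operatorname{vol}S$. The simplex contributes to $w_t(g)$ only if $\Delta(v_0,g)\le t$.

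Let $I_0=[0,t]$ and $I_r=[2^{r-1}t,2^rt]$ for $r\ge1$. For $j\in\{0,1,\dots\}^n$, write $|j|=\sum_ij_i$ and define

$$R_j=\{g\in G\mid\Delta(v_0,g)\le t,\ y_i(g)\in I_{j_i}\text{ for all }i\},\qquad m_j=2^{-|j|}\,n!\operatorname{vol}S.$$

The set $R_j$ is compact and convex, and $\operatorname{vol}R_j\le t^n/m_j$.

Let $g\in R_j$, and suppose that $x=v_0+\sum_i\lambda_i(v_i-v_0)\in S$ satisfies $\Delta(x,g)\le t$. Then $\sum_i\lambda_iy_i\le t$, and so $\lambda_i\le2^{1-j_i}$ for every $i$. Thus $S$ contributes at most $2^nm_j$ to $w_t(g)$.

Apply Lemma 8 with $\tau=t$ and $u=2^{-n}N$. The large costs in $R_j$ have volume at most

$$\min\big\{t^n/m_j,\ CN^{-1/n}(t^n/m_j)^{1-1/n}\big\}.$$

The contribution of $S$, integrated over these costs, is therefore at most

$$Ct^n\min\big\{1,\ (2^{-|j|}B_S)^{1/n}\big\},\qquad B_S=\frac{n!\operatorname{vol}S}{Nt^n}.$$

At most $(r+1)^{n-1}$ indices have $|j|=r$. Summing over $j$ and over the $n+1$ choices of $v_0$ gives at most $Ct^n\log^n(e^n+B_S)$.

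The function $B\mapsto\log^n(e^n+B)$ is concave for $B\ge0$. Add zero terms, if necessary, so that there are exactly $N$ numbers $B_S$. Their average is $n!\operatorname{vol}(\mathcal X)(t_0/t)^n$. Jensen's inequality now gives the result. □

**Theorem 10** *Let $f\in\mathcal F(N,L)$, $L\ge\sigma\sqrt n$, and $\varepsilon>0$.*

*(i) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$T_\varepsilon\le C\delta^{-n}(L/\sigma)^nN\Lambda.$$

*(ii) The mean satisfies*

$$\mathbb E\,T_\varepsilon\le C(L/\sigma)^nN\Lambda^{n+1}.$$

**PROOF.** By Lemma 3, it suffices to bound $Q_\varepsilon$. This quantity decreases with $\varepsilon$, so we may assume $\varepsilon\le t_0$. Then $\Lambda=1+\frac n2\log(t_0/\varepsilon)$. From (2),

$$Q_\varepsilon\le\frac{w_\varepsilon}{\varepsilon^n}+n\int_\varepsilon^{t_0}\frac{w_t\,dt}{t^{n+1}}+Y,\qquad Y=n\int_{t_0}^\infty\frac{w_t\,dt}{t^{n+1}}. \tag{6}$$

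Lemma 7 gives $\mathbb EY\le Ct_0^{-n/2}=CN$.

(i) Use simplicial subregions, so that $|V|\le(n+1)N$. Apply Lemma 8 with $\tau=0$ to each $n$-dimensional $\Gamma(v)$. Their volumes sum to $2^n$, so Hölder's inequality gives

$$\mathbb P\Big(\sup_{t>0}w_t/t^n>u\Big)\le C(N/u)^{1/n}. \tag{7}$$

By (7) and Markov's inequality, with probability at least $1-\delta$ we have both $\sup_tw_t/t^n\le CN\delta^{-n}$ and $Y\le CN/\delta$. Then (6) gives $Q_\varepsilon\le C\delta^{-n}N\Lambda$.

(ii) Taking expectations in (6) and using Lemma 9, we obtain

$$\mathbb EQ_\varepsilon\le CN\Big(\Lambda^n+\int_\varepsilon^{t_0}\log^n(et_0/t)\,\frac{dt}t+1\Big)\le CN\Lambda^{n+1}.\qquad\square$$

**Remark 11** *The event used in (i) does not depend on $\varepsilon$. Hence $\sup_{\varepsilon\le1/2}T_\varepsilon/\log(1/\varepsilon)$ is finite almost surely. By Theorem 6, this random constant has infinite mean whenever $\ell\ge2$.*

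**Remark 12** *Suppose that $f$ has $N_p$ polyhedral subregions, as in [17], and that $\mathcal X$ has $m$ facets. Each subregion has at most $N_p-1+m$ facets. A polytope with $p$ facets has a triangulation with $O(p^{\lfloor n/2\rfloor})$ simplices, by the upper bound theorem; see [11]. So Theorem 10 applies with $N=CN_p^{\lfloor n/2\rfloor+1}$. For $n=2$ it applies with $N=CN_p$: the adjacency graph of the subregions is planar, so they have at most $(6+m)N_p$ edges in total.*

### 5.3 Lower bounds for all algorithms

An algorithm may now use random bits, and it may know $g$, $N$, $L$, $\sigma$, and $\varepsilon$. The proof uses the standard method of hiding narrow dips in a function, as in [2]. Here the dips must be placed before $g$ is drawn, and they must keep the size below $N$.

**Theorem 13** *There are constants $C_0$ and $N_0$, depending only on $n$ and $\mathcal X$, with the following property. Let $L\ge C_0\sigma$ and $N_0\le N\le(\sigma/\varepsilon)^{n/2}$.*

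*(i) If an algorithm makes at most $c(L/\sigma)^nN\Lambda$ evaluations on every $f\in\mathcal F(N,L)$, then for some such $f$ its success probability is at most $1/2$.*

*(ii) If an algorithm succeeds with probability one for every $f\in\mathcal F(N,L)$ and every $g\in G$, then for some such $f$ its mean number of evaluations is at least $c(L/\sigma)^nN\Lambda^{n+1}$.*

**PROOF.** Again let $\sigma=1$. Let $N_0\ge4^n$ be a constant fixed below, and let $q$ be the largest integer with $N_0q^n\le N$. Then $q^n\ge cN$. Since $\varepsilon\le t_0$, the number $A=1/(2\varepsilon q^2)$ satisfies

$$A\ge8t_0/\varepsilon\ge8,\qquad\log A\ge c\Lambda.$$

*Step 1: the base function.* Let $\psi$ be the piecewise linear interpolant of $s^2/2$ at the points of $\mathbb Z/q$. Put $f^0(x)=\sum_i\psi(x_i)$. For $C_0$ large enough, $f^0$ is $(L/2)$-Lipschitz on $\mathcal X$.

Given $g\in G$, let $v(g)\in[-1,1]^n$ be a nearest point of $\mathbb Z^n/q$, and put

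$$z_i(g)=v_i(g)+\frac1{2q}-g_i\in[0,1/q].$$

The vector $z(g)$ is uniform on $[0,1/q]^n$. The slopes of $\psi$ on the two sides of $v_i(g)$ are $v_i(g)\pm1/(2q)$. Hence $v(g)$ minimizes $f^0_g$, and

$$f^0_g(v(g)+y)-\min f^0_g=z(g)^Ty\qquad\text{for }y\in[0,1/q]^n. \tag{8}$$

All the points $v(g)+y$ in (8) lie in $[-2,2]^n\subset\mathcal X$.

*Step 2: disjoint cubes.* Fix $z\in[0,1/q]^n$. On $\mathcal Y=[0,1/(2q)]^n$ define

$$r(y)=4(\varepsilon+z^Ty)/L.$$

For $L\ge32n$, we have $r\le1/(4q)$, and $r$ is $\frac18$-Lipschitz in the maximum norm. Let $U(y)$ be the open cube with center $y$ and half-side $r(y)$. Choose a maximal disjoint family $U(y^1),\dots,U(y^J)$ with centers in $\mathcal Y$. It is finite because $r\ge4\varepsilon/L$.

Every $U(y)$ with $y\in\mathcal Y$ meets some $U(y^j)$. The Lipschitz bound then gives $\|y-y^j\|_\infty\le3r(y^j)$ and $r(y)\ge r(y^j)/2$. Thus $\int_{\mathcal Y}r^{-n}\le12^nJ$, that is,

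$$J=J(z)\ge cL^n\int_{\mathcal Y}\frac{dy}{(\varepsilon+z^Ty)^n}. \tag{9}$$

For $B\ge2$ we have

$$\int_{[0,B]^n}\frac{du}{(1+\sum_iu_i)^n}\ge\frac1{(n-1)!}\int_0^B\frac{s^{n-1}\,ds}{(1+s)^n}\ge c\log B. \tag{10}$$

The integral in (9) is smallest at $z^*=(1/q,\dots,1/q)$. Substituting $u=y/(q\varepsilon)$ there and using (10), we obtain, for every $z$,

$$J(z)\ge cL^nq^n\log A\ge cL^nN\Lambda. \tag{11}$$

*Step 3: alternative functions.* For $j=1,\dots,J$, define

$$f^j(x)=f^0(x)-\frac L2\sum_{v\in\mathbb Z^n/q}\max\{0,\ r(y^j)-\|x-v-y^j\|_\infty\}.$$

This function equals $f^0$ outside $W_j=U(y^j)+\mathbb Z^n/q$. All the cubes $U(y^j)$ lie in $(-\frac1{4q},\frac3{4q})^n$. So their translates are disjoint, the sets $W_j$ are disjoint, and $f^j$ is $L$-Lipschitz.

At most $Cq^n$ cubes of the grid $\mathbb Z^n/q$ meet $\mathcal X$, and each meets at most $2^n$ translates of $U(y^j)$. Within each grid cube, $f^j$ is therefore affine on the cells of an arrangement of boundedly many hyperplanes, among which we include the facet hyperplanes of $\mathcal X$. Triangulating these cells shows that $f^0$ and $f^j$ have size at most $N_0q^n\le N$, for a suitable $N_0$ depending only on $n$ and $\mathcal X$. Hence they belong to $\mathcal F(N,L)$. Having fixed $N_0$, increase $C_0$ so that (11) gives $J(z)\ge4$.

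Suppose that $z(g)\le z$ coordinatewise. By (8),

$$f^j_g(v(g)+y^j)\le\min f^0_g+z^Ty^j-2(\varepsilon+z^Ty^j)\le\min f^0_g-2\varepsilon.$$

So every $\varepsilon$-optimal point of $f^j_g$ lies in $W_j$. Fix the random bits and run the algorithm on $f^0_g$. If neither its queries nor its output meet $W_j$, then it has the same run on $f^j_g$, and there it fails.

*Step 4: proof of (i).* Take $z=z^*$. The functions $f^1,\dots,f^J$ then do not depend on $g$, and Step 3 applies to every $g$. A run on $f^0_g$ with at most $J/4$ evaluations meets at most $J/4+1\le J/2$ of the sets $W_j$. Averaging over $g$, the random bits, and $j$ shows that some $f^j$ has success probability at most $1/2$. Now use (11).

*Step 5: proof of (ii).* Fix $g$ and take $z=z(g)$. The algorithm succeeds with probability one on each $f^j_g$. So its run on $f^0_g$ almost surely meets every $W_j$, and it makes at least $J(z(g))-1\ge J(z(g))/2$ evaluations. By (9), its mean cost on $f^0$ is at least

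$$cL^nq^n\int_{[0,1/q]^n}\int_{\mathcal Y}\frac{dy\,dz}{(\varepsilon+z^Ty)^n}.$$

The map $(y_i,z_i)\mapsto u_i=y_iz_i/\varepsilon$ sends Lebesgue measure on $[0,\frac1{2q}]\times[0,\frac1q]$ to the measure $\varepsilon\log(A/u_i)\,du_i$ on $[0,A]$. The double integral therefore equals

$$\int_{[0,A]^n}\frac{\prod_i\log(A/u_i)}{(1+\sum_iu_i)^n}\,du.$$

On $[0,\sqrt A]^n$ each logarithm is at least $\frac12\log A$. By (10), the integral is at least $c\log^{n+1}A$. This proves (ii). □

In the range of Theorem 13, Algorithm 1 is thus minimax optimal, up to constant factors, in two senses. Stopped at the budget in Theorem 10(i) with $\delta=1/4$, it is optimal among algorithms with success probability $3/4$. Run to completion, it is optimal in mean among algorithms that never fail. In the second case it needs no knowledge of $N$.

## 6 Examples

We compute the exponent $\ell$ in three cases.

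*Every exponent occurs.* Let $\mathcal X=[-2,2]^n$, $\sigma=1$, and $f(x)=2\sum_{i>m}|x_i|$, where $0\le m\le n$. For every $g\in G$, all minimizers lie in the cube $[-2,2]^m\times\{0\}$. For a $j$-dimensional face $F$ of this cube, $\Gamma(F)$ is given by setting $j$ coordinates of $g$ to zero and prescribing the signs of $m-j$ others. So $F$ is tight, and $\ell=m+1$.

*Convex functions.* Let $f$ be convex, and suppose that one of its slopes $\alpha$ lies in the interior of $G$. Let $\mathcal P$ be the maximal subregion with this slope. A $j$-dimensional face $F$ of $\mathcal P$ is the projection of a $j$-dimensional face of the epigraph of $f$ over $\mathcal X$. The normal cone of that face has dimension $n+1-j$ and contains $(\alpha,-1)$. Hence $\Gamma(F)$ has dimension $n-j$. Every face of $\mathcal P$ is tight, and $\ell=n+1$.

*Concave functions.* Let $f$ be concave and not affine on any edge of $\mathcal X$. If $f_g$ were minimal at a relative interior point of a face of $\mathcal X$ of positive dimension, it would be constant on that face. This is excluded, so only vertices are tight, and $\ell=1$.

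The convex functions above thus have the largest possible exponent, and the concave ones have the smallest.

## 7 Conclusions

We have analyzed optimistic optimization of continuous PWA functions under a uniform random linear cost, in fixed dimension. For each function, the mean number of evaluations grows as a power of $\log(1/\varepsilon)$, and the exponent is the length of a longest chain of tight faces. For functions of size at most $N$, we have determined the minimax cost up to constant factors in the range of Theorem 13, both with and without a failure probability. Optimistic optimization attains it in both cases.

These results count function evaluations and do not apply to methods that are given the affine pieces. We have not optimized the dependence on the dimension or on $\delta$. In terms of polyhedral rather than simplicial subregions, our bounds match for $n\le2$. For $n\ge3$ they show polynomial growth, and the optimal degree is left open.

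## References

[1] R. Arya, S. Arya, G.D. da Fonseca, and D.M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Transactions on Algorithms*, 18(4), 2022.

[2] F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2102.01977.

[3] I. Bárány and D.G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35(2):274–291, 1988.

[4] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

[5] F. Besau, C. Schütt, and E.M. Werner. Flag numbers and floating bodies. *Advances in Mathematics*, 338:912–952, 2018.

[6] J. Bolte, A. Daniilidis, and A.S. Lewis. Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research*, 36(1):55–70, 2011.

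[7] D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

[8] H. Edelsbrunner and D.R. Grayson. Edgewise subdivision of a simplex. *Discrete & Computational Geometry*, 24(4):707–719, 2000.

[9] D. Faifman, C. Vernicos, and C. Walsh. Volume growth of Funk geometry and the flags of polytopes. arXiv:2306.09268, 2023.

[10] P. Hansen, B. Jaumard, and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Mathematics of Operations Research*, 16(2):334–350, 1991.

[11] K.L. Clarkson. A randomized algorithm for closest-point queries. *SIAM Journal on Computing*, 17(4):830–847, 1988.

[12] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, 1948.

[13] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

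[14] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems 24*, pages 783–791, 2011.

[15] C. Schütt. The convex floating body and polyhedral approximation. *Israel Journal of Mathematics*, 73:65–77, 1991.

[16] D.A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

[17] J. Xu, T. van den Boom, and B. De Schutter. Optimistic optimization for continuous nonconvex piecewise affine functions. *Automatica*, Article 109476, 2021.

[18] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
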